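\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dia}{\operatorname{dia}}
\newcommand{\eps}{\varepsilon}

\title{Weighted total variation based convex clustering:\\ a weaker separation condition and its sharpness}
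\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Xia and Ji proved that sum-of-$\ell_1$-norm clustering with Gaussian weights recovers $k$ clusters exactly if every gap between clusters exceeds every cluster diameter and the cluster means differ in every coordinate. We obtain the same conclusion under a strictly weaker deterministic condition, in which extreme distances are replaced by exponential averages. We also give a deterministic obstruction that applies to every non-increasing kernel. On mixtures of spherical Gaussians the two results meet. They determine the worst-case separation that the model needs, with its exact leading constant, for $m\to\infty$ points in any dimension $n=n(m)$, and they show that no non-increasing kernel does better than the Gaussian one. The threshold equals the information-theoretic limit for $n\le 10.9\log m$. For $n$ polynomial in $m$ it is strictly below what single linkage and the earlier guarantees for the model require. The new condition also attains the information-theoretic limit for overlapping uniform balls in dimension $n\asymp\log m$.
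\end{abstract}

\section{Introduction}
Let the rows $A_1,\dots,A_m$ of a matrix $A\in\R^{m\times n}$ be data points, and suppose that their indices are divided into $k\ge2$ unknown clusters $\cI_0,\dots,\cI_{k-1}$. Clustering asks for this partition. Minimizing the $k$-means objective is NP-hard, so one looks for convex programs whose solutions provably reveal the clusters. The basic question about such a program is how far apart the clusters have to be.

\subsection{TV-based convex relaxation}
Total variation (TV), or sum-of-norms, clustering was introduced in \cite{PDSD,HJBV,LOL}. We study the weighted model
\begin{equation}\label{model}
\widehat X=\operatorname*{argmin}_{X\in\R^{m\times n}}\ \|A-X\|_F^2+c\sum_{i<j}w_{ij}\|X_i-X_j\|_1,
\qquad w_{ij}=e^{-r\|A_i-A_j\|_2^2}.
\end{equation}
The minimizer has the \emph{exact clustering property} if $\widehat X_i=\widehat X_j$ holds precisely when $i$ and $j$ lie in the same cluster.

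The first guarantees concerned uniform weights \cite{ZXLY,PDJB}. The main theorem of Xu, Xia and Ji \cite{XXJ} gives exact clustering by \eqref{model}, for some $c,r>0$, whenever the cluster means differ in every coordinate and
\begin{equation}\label{old}
\min_{s\ne t}\dist(\cI_s,\cI_t)>\max_s\dia(\cI_s).
\end{equation}
Here $\dist$ is the smallest Euclidean distance between two sets of rows and $\dia$ is the diameter. In terms of the smallest distance $\Delta$ between centers, their applications require $\Delta\ge4$ for unit balls, and $\Delta^2>\sigma^2\max\{54\log m,\,n\}$ for Gaussians with covariance $\sigma^2I$. Sun, Toh and Yuan \cite{STY} later proved exact recovery for general weights, under an inequality imposed on every pair of points in a cluster.

\subsection{Semidefinite relaxation and linkage methods}
Linear and semidefinite (SDP) relaxations of $k$-means recover sufficiently distant balls \cite{ABC}. Fei and Chen \cite{FC} showed that in high dimension the balls may overlap; their bound has an unspecified constant. For spherical Gaussian clusters of equal size, Chen and Yang \cite{CY}, following the two-cluster result of Ndaoud \cite{Nd}, proved that the information-theoretic threshold for exact recovery is
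\begin{equation}\label{IT}
\Delta^2=4\sigma^2\Big(1+\sqrt{1+kn/(m\log m)}\Big)\log m,
\end{equation}
and that an SDP attains it. Single linkage succeeds when $\Delta^2\ge C\sigma^2(\log m+\sqrt{n\log m})$ for a large constant $C$; see \cite{EGV}.

\subsection{Motivations and contributions}
The ratio $1$ in \eqref{old} cannot be lowered. For the points $0,1,2$ on a line, symmetry prevents the model from returning the clusters $\{0,1\}$ and $\{2\}$. An improvement must therefore change the quantities that are compared. Both sides of \eqref{old} are decided by single extreme pairs, whereas the model responds to sums of weights. This suggests averaging, and leads to the following results.
\begin{enumerate}
\item Theorem~\ref{thm:main} replaces \eqref{old} by a condition on exponentially averaged distances. It contains the main theorem of \cite{XXJ}, without the assumption on the coordinates of the means.
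\item Theorem~\ref{thm:obs} is a deterministic obstruction, valid at once for all $c$ and all weights that are non-increasing functions of distance.
\item Theorems~\ref{thm:ball} and~\ref{thm:gauss} show that the new condition is sharp, including constants, for uniform balls and for spherical Gaussians. These are the principal results of the paper. To our knowledge, no sharp exact recovery threshold has been published for \eqref{model}.
\end{enumerate}

\subsection{Notations and definitions}
An unmarked norm is Euclidean and logarithms are natural. Cluster $\cI_s$ has size $m_s$, mean $\bar A^{(s)}$ and complement $\cI_s^c$, and $m_{\min}=\min_sm_s$. Put
\[
\delta=\min_{s\ne t}\|\bar A^{(s)}-\bar A^{(t)}\|_\infty,\quad
\Theta=\max_{s,t}\|\bar A^{(s)}-\bar A^{(t)}\|_\infty,\quad
D=\max_s\max_{i,j\in\cI_s}\|A_i-A_j\|_\infty .
\]
A \emph{split} of $\cI_s$ is an ordered pair $(\cT,\cT')$ of nonempty sets that partition $\cI_s$. For disjoint index sets we write
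\[
w(\cU,\cV)=\sum_{i\in\cU,\,j\in\cV}w_{ij},\qquad \bar w(\cU,\cV)=\frac{w(\cU,\cV)}{|\cU||\cV|}.
\]
The \emph{outer weight} of $i\in\cI_s$ is $h_i=w(\{i\},\cI_s^c)$. For numbers $b_i$ we write $b(\cU)=\sum_{i\in\cU}b_i$. The abbreviation ``whp'' means with probability tending to $1$ as $m\to\infty$.

\section{Main results}

\subsection{Clustering data with $k$ clusters}
\begin{definition}[soft distance and soft diameter]
For $r>0$ let
\[
\dist_r(\cU,\cV)^2=-\frac1r\log\bar w(\cU,\cV),\qquad
\dia_r(\cI_s)=\max_{(\cT,\cT')}\dist_r(\cT,\cT'),
\]
where the maximum runs over the splits of $\cI_s$ and is $0$ for a singleton. Put $d_r=\min_{s\ne t}\dist_r(\cI_s,\cI_t)$ and $l_r=\max_s\dia_r(\cI_s)$.
\end{definition}

As $r$ goes from $0$ to $\infty$, the soft distance moves from the root mean square distance to the smallest distance. For every $r$,
\begin{equation}\label{soft}
\dist(\cU,\cV)^2\le\dist_r(\cU,\cV)^2\le\dist(\cU,\cV)^2+\frac{\log(|\cU||\cV|)}{r},\qquad \dia_r\le\dia .
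\end{equation}

\begin{theorem}[Exact clustering for $k$ clusters]\label{thm:main}
Suppose that the cluster means are distinct vectors, and that for some $r>0$
\begin{align}
\dist_r(\cT,\cI_s^c)^2&\ge\dist_r(\cT,\cT')^2+\frac1r\log\frac{4m}{m_{\min}}
\quad\text{for every split $(\cT,\cT')$ of every $\cI_s$},\label{local}\\
d_r^2&>l_r^2+\frac1r\log\frac{4mD}{m_{\min}\delta}.\label{global}
\end{align}
Then the minimizer of \eqref{model} has the exact clustering property for every $c>0$ in the nonempty range
\begin{equation}\label{range}
\frac{4D}{m_{\min}}\,e^{rl_r^2}\le c<\frac{\delta}{m}\,e^{rd_r^2}.
\end{equation}
\end{theorem}

Condition \eqref{local} says that each part of a cluster is nearer, on average, to the rest of that cluster than to the outside. Condition \eqref{global} makes every cluster fuse before two clusters merge.

\begin{corollary}[Large $r$]\label{cor:mst}
Let $d=\min_{s\ne t}\dist(\cI_s,\cI_t)$, and let $l$ be the length of the longest edge in the minimum spanning trees of the clusters. If $d>l$ and $\delta>0$, then Theorem~\ref{thm:main} applies for every
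\[
r>(d^2-l^2)^{-1}\log\big(m^3\max\{1,D/\delta\}/m_{\min}\big).
\]
In particular, \eqref{old} alone implies exact clustering for suitable $c$ and $r$.
\end{corollary}

Thus the main theorem of \cite{XXJ} is a special case of the limit $r\to\infty$. Proposition~\ref{prop:compare} below shows that moderate values of $r$ give strictly more than this limit.

For the converse we allow weights $w_{ij}=\varphi(\|A_i-A_j\|)$ with any non-increasing \emph{kernel} $\varphi\ge0$. Define
\[
N_i(\rho)=\#\{j\ne i:\|A_i-A_j\|\le\rho\},\qquad
N_{01}(\rho)=\#\{(j,j')\in\cI_0\times\cI_1:\|A_j-A_{j'}\|\le\rho\}.
\]

\begin{theorem}[Obstruction for all kernels]\label{thm:obs}
Suppose that some $i\in\cI_0$ and $K\ge0$ satisfy
\[
N_i(\rho)\le\frac Km\,N_{01}(\rho)\ \text{ for all }\rho\ge0,
\qquad\text{and}\qquad \|A_i-\bar A^{(0)}\|_\infty>(K+1)\Theta .
\]
Then the exact clustering property fails for every $c>0$ and every non-increasing kernel.
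\end{theorem}

\subsection{Clustering data drawn from stochastic distributions}
\begin{definition}[mixture model]
Fix $k\ge2$ and positive probabilities $\omega_0,\dots,\omega_{k-1}$. Each index $i$ independently joins $\cI_s$ with probability $\omega_s$, and then $A_i=\mu_s+g_i$. The vectors $g_i$ are i.i.d.\ and independent of the labels. The dimension $n$ and the centers $\mu_s$ may depend on $m$. We put $\Delta=\min_{s\ne t}\|\mu_s-\mu_t\|$.
\end{definition}

Fix $\eps\in(0,1)$. In part (i) of the next two theorems, $c$ and $r$ are nonrandom and do not depend on the centers.

\begin{theorem}[Overlapping balls]\label{thm:ball}
Let $g_i$ be uniform on the unit ball, let $n/\log m\to\alpha\in(0,\infty)$, and put $\Delta_\alpha=2\sqrt{1-e^{-2/\alpha}}<2$.
\begin{enumerate}
\item[(i)] If $\Delta\ge(1+\eps)\Delta_\alpha$, there are $c,r>0$ for which \eqref{local}--\eqref{range} hold whp. Hence \eqref{model} clusters exactly whp.
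\item[(ii)] If $\Delta\le(1-\eps)\Delta_\alpha$, every estimator of the partition fails whp.
\end{enumerate}
\end{theorem}

For Gaussians we cover all dimensions. Let $\xi>0$ be the solution of
\[
\xi-n\log(1+\xi/n)=2\log m .
\]
With $a=\min\{2,\ \log n/\log m\}$, define
\begin{equation}\label{threshold}
\Delta_*^2=\max\Big\{8\log m,\ \ \xi+\psi(a)\sqrt{n\log m}\Big\},\qquad
\psi(a)=\begin{cases}\sqrt a,&0\le a\le\frac43,\\[2pt] 2\sqrt{4+a}-2\sqrt3,&\frac43<a\le2.\end{cases}
\end{equation}

\begin{theorem}[Sharp threshold in every dimension]\label{thm:gauss}
Let $g_i\sim\mathcal N(0,\sigma^2I_n)$, where $n=n(m)\ge1$ is arbitrary.
\begin{enumerate}
\item[(i)] If $\Delta^2\ge(1+\eps)\sigma^2\Delta_*^2$, there are $c,r>0$ for which \eqref{local}--\eqref{range} hold whp. Hence \eqref{model} clusters exactly whp.
\item[(ii)] Let $\Delta^2\le(1-\eps)\sigma^2\Delta_*^2$ and $\max_{s,t}\|\mu_s-\mu_t\|_\infty=O(\Delta/\sqrt n)$, for example $\mu_s=s\Delta n^{-1/2}(1,\dots,1)$. Let $c$ and a non-increasing kernel be chosen by any rule that uses $A$ and the parameters of the mixture. Then exact clustering fails whp.
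\end{enumerate}
\end{theorem}

\begin{remark}[The regimes]
Let $\alpha_*\approx10.905$ solve $\alpha\log(1+8/\alpha)=6$. Up to a factor $1+o(1)$, the threshold is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
dimension & $\Delta_*^2$\\\hline
$n\le\alpha_*\log m$ & $8\log m$\\
$n=\alpha\log m$, $\alpha>\alpha_*$ & $x\log m$, where $x>8$ solves $x-\alpha\log(1+x/\alpha)=2$\\
$\log m\ll n\le m^{4/3}$ & $2\sqrt{n\log m}+\sqrt{n\log n}$\\
$n=m^a$, $4/3\le a\le2$ & $(2+2\sqrt{4+a}-2\sqrt3)\sqrt{n\log m}$\\
$n\ge m^2$ & $(2+2\sqrt6-2\sqrt3)\sqrt{n\log m}\approx3.435\sqrt{n\log m}$\\\hline
\end{tabular}
\end{center}
In the first row no method can do better (Lemma~\ref{lem:bayes}). The term $8\log m$ makes each point nearest to its own center. The term $\xi$ makes the outermost point of a cluster nearer to that cluster's center than a typical foreign point is. The term with $\psi$ pays for the factor $D/\delta$ in \eqref{global}.
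\end{remark}

\begin{remark}[Directions of the centers]
The threshold is a worst case over centers with given $\Delta$. Part (ii) needs some restriction on their directions, because the $\ell_1$ penalty is not rotation invariant. If the centers lie on a coordinate axis, then by \cite{STY} uniform weights succeed once $\Delta\ge C\sigma\sqrt{\log(mn)}$.
\end{remark}

\subsection{Connections to other related works on convex clustering}
The closest result is that of Sun, Toh and Yuan \cite{STY}. For the $\ell_1$ penalty and $\lambda=c/2$, they require
\begin{align}
\lambda\Big(\frac{h(\cI_s)}{m_s}+\frac{h(\cI_t)}{m_t}\Big)&<\|\bar A^{(s)}-\bar A^{(t)}\|_\infty &&(s\ne t),\label{sty1}\\
\|A_i-A_j\|_\infty+\lambda\sum_{t\ne s}\big|w(\{i\},\cI_t)-w(\{j\},\cI_t)\big|&\le\lambda m_sw_{ij} &&(i\ne j\text{ in }\cI_s).\label{sty2}
\end{align}
For large $r$ this too removes the coordinate assumption of \cite{XXJ}. However, \eqref{sty2} must hold for the most distant pair of a cluster. Theorem~\ref{thm:main} uses it only on average across each split (Lemma~\ref{lem:cert}). The next result measures the gain.

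\begin{proposition}\label{prop:compare}
In Theorem~\ref{thm:gauss}, let $\log n/\log m$ tend to a finite positive limit. Let $\mu_s=s\Delta n^{-1/2}(1,\dots,1)$ and $\Delta^2=\kappa\sigma^2\sqrt{n\log m}$ with $\kappa>0$ fixed. Then whp:
\begin{enumerate}
\item[(a)] condition \eqref{old} fails if $\kappa<8\sqrt2\approx11.31$;
\item[(b)] no $c,r$ satisfy \eqref{sty1}--\eqref{sty2} if $\kappa<4\sqrt2\approx5.66$;
\item[(c)] the condition $d>l$, and hence single linkage, fails if $\kappa<2+4\sqrt2-2\sqrt3\approx4.19$;
\item[(d)] Theorem~\ref{thm:main} applies if $\kappa\ge3.44$.
\end{enumerate}
\end{proposition}

Other guarantees are of a different kind. Jiang, Vavasis and Zhai \cite{JVZ} use uniform weights and label the points near the centers of a Gaussian mixture. Dunlap and Mourrat \cite{DM} bound the mean square error for exponential weights and disjoint supports. Rosen and Xu \cite{RX} bound it for general affinity graphs. Corollary~\ref{cor:mst} is close in spirit to the recovery of trees by rapidly decaying weights in \cite{CS}, and to the connection with single linkage in \cite{TW}.

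Several ideas in the proofs are borrowed. The reduced problem on cluster means comes from \cite{PDJB,STY}. Flow certificates are standard for graph TV problems; see \cite{Ju}. An interpolation between linkage rules similar to $\dist_r$ appears in \cite{YKMM}. Expansion of random geometric graphs on the sphere is studied in \cite{LMSY}; we prove directly the weak form that we need.

\section{Conclusion}
Exact clustering by the weighted TV model follows from a comparison of soft distances, which is strictly weaker than a comparison of gaps with diameters. For spherical Gaussian mixtures with worst-case centers, neither a finer analysis nor another non-increasing kernel can lower the resulting threshold. The model is statistically optimal up to dimension $\alpha_*\log m$. Beyond that dimension it falls behind the SDP threshold \eqref{IT} for balanced mixtures. Our sharpness results are asymptotic and assume a fixed number of clusters with a common noise law. Sharp thresholds for unequal or anisotropic covariances are not addressed here.

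\appendix
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:obs}}

\subsection{Optimality and a sufficient condition}
Put $\lambda=c/2$. The objective in \eqref{model} is strictly convex. A matrix $X$ is its minimizer if and only if there are subgradients $Z_{ij}=-Z_{ji}$ of $\|\cdot\|_1$ at $X_i-X_j$ with
\begin{equation}\label{kkt}
A_i-X_i=\lambda\sum_{j\ne i}w_{ij}Z_{ij}\qquad\text{for all }i.
\end{equation}
All subgradients lie in the unit $\ell_\infty$ ball, and at $0$ they fill it.

We use Gale's theorem \cite{Ga} in the following form. Let $C_{ij}=C_{ji}\ge0$ be capacities on a finite set, and let the real numbers $f_i$ sum to zero. Suppose that $f(\cT)\le\sum_{i\in\cT,j\notin\cT}C_{ij}$ for every subset $\cT$. Then there are $F_{ij}=-F_{ji}$ with $|F_{ij}|\le C_{ij}$ and $\sum_jF_{ij}=f_i$.

\begin{lemma}\label{lem:cert}
Suppose that \eqref{sty1} holds, and that for every split $(\cT,\cT')$ of every cluster, inequality \eqref{sty2} holds after averaging over $(i,j)\in\cT\times\cT'$. Then $\widehat X$ has the exact clustering property.
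\end{lemma}
\begin{proof}
Let $x_0,\dots,x_{k-1}$ minimize $\sum_sm_s\|\bar A^{(s)}-x_s\|^2+c\sum_{s<t}w(\cI_s,\cI_t)\|x_s-x_t\|_1$. There are subgradients $z_{st}=-z_{ts}$ at $x_s-x_t$ such that
\begin{equation}\label{reduced}
m_s(\bar A^{(s)}-x_s)=\lambda\sum_{t\ne s}w(\cI_s,\cI_t)z_{st}.
\end{equation}
Thus $\|\bar A^{(s)}-x_s\|_\infty\le\lambda h(\cI_s)/m_s$, and the $x_s$ are distinct by \eqref{sty1}.

Set $X_i=x_s$ for $i\in\cI_s$, and $Z_{ij}=z_{st}$ for $i\in\cI_s$, $j\in\cI_t$, $s\ne t$. For $i\in\cI_s$ put
\[
B_i=A_i-x_s-\lambda\sum_{t\ne s}w(\{i\},\cI_t)z_{st}.
\]
By \eqref{reduced} these vectors sum to zero over $\cI_s$. Hence, for every split,
\[
\Big\|\sum_{i\in\cT}B_i\Big\|_\infty=\frac1{m_s}\Big\|\sum_{i\in\cT,\,j\in\cT'}(B_i-B_j)\Big\|_\infty\le\lambda w(\cT,\cT'),
\]
because $\|B_i-B_j\|_\infty$ is at most the left side of \eqref{sty2}. Apply Gale's theorem in each coordinate, with capacities $\lambda w_{ij}$. It gives antisymmetric $Z_{ij}$ for $i,j\in\cI_s$ with $\|Z_{ij}\|_\infty\le1$ and $B_i=\lambda\sum_{j\in\cI_s}w_{ij}Z_{ij}$. So \eqref{kkt} holds.
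\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:mst}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{global} says exactly that the range \eqref{range} is nonempty. Since $h(\cI_s)/m_s\le me^{-rd_r^2}$, the upper bound on $c$ gives \eqref{sty1}.

The left side of \eqref{sty2} is at most $D+\lambda(h_i+h_j)$. Applying \eqref{local} to $(\cT,\cT')$ and to $(\cT',\cT)$ shows that $h(\cT)/|\cT|$ and $h(\cT')/|\cT'|$ are at most $\frac14m_{\min}\bar w(\cT,\cT')$. The lower bound on $c$ gives $D\le\frac12\lambda m_{\min}\bar w(\cT,\cT')$. So the average of the left side over $\cT\times\cT'$ is at most $\lambda m_s\bar w(\cT,\cT')$, and Lemma~\ref{lem:cert} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mst}]
Every split is crossed by an edge of the spanning tree, so \eqref{soft} gives $l_r^2\le l^2+r^{-1}\log(m^2/4)$. The left sides of \eqref{local} and \eqref{global} are at least $d^2$. This proves the first claim.

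Now assume \eqref{old}. Then $d>l$. The mean squared distance between $\cI_s$ and $\cI_t$ equals $\|\bar A^{(s)}-\bar A^{(t)}\|^2$ plus the total variances of the two clusters. Each variance is at most half the squared diameter. Therefore $\|\bar A^{(s)}-\bar A^{(t)}\|^2\ge d^2-\max_u\dia(\cI_u)^2>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obs}}
Suppose that the minimizer $X$ takes distinct values $x_s$ on the clusters. For a coordinate $q$ and a level $x$, the set $\cU=\{j:X_{jq}\ge x\}$ is a union of clusters. Summing \eqref{kkt} over it gives
\begin{equation}\label{level}
\sum_{s:\,\cI_s\subset\cU}m_s(\bar A^{(s)}_q-x_{sq})=\lambda w(\cU,\cU^c)\ge0 .
\end{equation}
The top level yields $\max_sx_{sq}\le\max_s\bar A^{(s)}_q$, and by symmetry $\min_sx_{sq}\ge\min_s\bar A^{(s)}_q$. Hence $\|\bar A^{(s)}-x_s\|_\infty\le\Theta$ for all $s$. Since $x_0\ne x_1$, some $\cU$ separates $\cI_0$ from $\cI_1$, and \eqref{level} gives $\lambda w(\cI_0,\cI_1)\le m\Theta$.

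On the finite set of pairwise distances, $\varphi$ is a nonnegative combination of indicators of intervals $[0,\rho]$. The hypothesis therefore gives $\sum_{j\ne i}w_{ij}\le Kw(\cI_0,\cI_1)/m$. By \eqref{kkt}, $\|A_i-x_0\|_\infty\le K\Theta$. So $\|A_i-\bar A^{(0)}\|_\infty\le(K+1)\Theta$, a contradiction.\qed

\section{Proof of Theorem~\ref{thm:ball}}

\subsection{Lemmas for both stochastic models}
Write $L=\log m$ and $\omega=\frac12\min_s\omega_s$. Whp $m_{\min}\ge\omega m$. Except in Lemma~\ref{lem:bayes} and its applications, we condition on labels with this property. Throughout, $m$ is large and $C$ denotes constants independent of $m$.

If $Y_j\in[0,B]$ are independent and $\sum_j\E Y_j\le S$, then $\E\exp(\sum_jY_j/B)\le e^{(e-1)S/B}$. Hence
\begin{equation}\label{chernoff}
\PP\Big(\sum_jY_j>2S+2LB\Big)\le m^{-2}.
\end{equation}

\begin{lemma}\label{lem:red}
Let $\gamma>0$ and $\theta\ge0$ be constants. Suppose that $\bar D>0$ and $b_1,\dots,b_m\ge b_*>0$ satisfy:
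\begin{enumerate}
\item[(a)] $D\le\bar D$ and $\delta\ge\bar Dm^{-\theta-\gamma/4}$;
\item[(b)] $w(\cT,\cT')\ge\min\{b(\cT),b(\cT')\}$ for every split of every cluster;
\item[(c)] $h_i\le m^{-\gamma}b_i$ for all $i$;
\item[(d)] $\sum_ih_i\le m^{1-\theta-\gamma}b_*$.
\end{enumerate}
Then \eqref{local}--\eqref{range} hold for large $m$, with $c=\bar Dm^{\gamma/2}/b_*$.
\end{lemma}
\begin{proof}
Take a split of $\cI_s$. By (b), $m\bar w(\cT,\cT')\ge b_*$. If $|\cT|\ge m_s/2$, then (d) gives $h(\cT)/|\cT|\le Cm^{-\gamma}b_*$. Otherwise (c) gives $h(\cT)\le m^{-\gamma}b(\cT)$ and (d) gives $h(\cT)\le Cm^{-\gamma}b(\cT')$, so $h(\cT)\le Cm^{-\gamma}w(\cT,\cT')$. Since $|\cI_s^c|\ge\omega m$, in both cases $\bar w(\cT,\cI_s^c)\le Cm^{-\gamma}\bar w(\cT,\cT')$. This implies \eqref{local}.

Also $e^{rl_r^2}\le m/b_*$, and $e^{-rd_r^2}\le Cm^{-1-\theta-\gamma}b_*$ by (d). So the lower end of \eqref{range} is at most $C\bar D/b_*$, and the upper end is at least $\bar Dm^{3\gamma/4}/(Cb_*)$.
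\end{proof}

\begin{lemma}\label{lem:quant}
Suppose that for every $s$ and $i\in\cI_s$, at least $3m_s/4$ indices $j\in\cI_s$ satisfy $\|A_i-A_j\|^2\le q_i$. Then (b) holds with $b_i=\frac14\omega m\,e^{-rq_i}$.
\end{lemma}
\begin{proof}
Each $i$ in the smaller part of a split has at least $m_s/4$ such indices in the other part.
\end{proof}

The next lemma is the standard Bayes bound.

\begin{lemma}\label{lem:bayes}
If two component densities satisfy $m\int\min(f_0,f_1)\to\infty$, then every estimator of the partition fails whp, even if it knows the parameters of the mixture.
\end{lemma}
\begin{proof}
Given $A$, the labels are independent, and a partition arises from at most $k!$ labelings. So the probability of success is at most $k!(1-p)^m$, where $p=1-\int\max_s\omega_sf_s\ge\omega\int\min(f_0,f_1)$.
\end{proof}

\subsection{The ball model}
For a unit vector $v$, the density of $\langle g_i,v\rangle$ on $[-1,1]$ is proportional to $(1-x^2)^{(n-1)/2}$. Thus, for fixed $x\in(0,1)$,
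\[
\PP(\langle g_i,v\rangle\ge x)=m^{(\alpha/2)\log(1-x^2)+o(1)} .
\]
The exponent equals $-1$ at $x=\Delta_\alpha/2$. The intersection of two unit balls at distance $\Delta$ contains a cap with $x=\Delta/2$, so Lemma~\ref{lem:bayes} gives part (ii).

For part (i), put $\Delta_0=(1+\eps)\Delta_\alpha$ and fix $x$ with $\Delta_\alpha/2<x<\min\{1,\Delta_0/2\}$. Whp the projection of every $g_i$ on the direction of every $\mu_s-\mu_t$ has length at most $x$. With $M=\min\{1,\Delta_0(\Delta_0-2x)\}>0$, it follows that
\[
\|A_i-\mu_t\|^2\ge\|g_i\|^2+M\qquad(i\notin\cI_t).
\]
Let $\eta=M/8$. Call $j\in\cI_t\setminus\{i\}$ \emph{typical for $i$} if $\|g_j\|^2\ge1-\eta$ and $|\langle g_j,A_i-\mu_t\rangle|\le\eta\|A_i-\mu_t\|$. Given $A_i$, these events are independent, and each fails with probability at most $m^{-2\zeta}$ for a constant $\zeta\in(0,1/4)$. By \eqref{chernoff}, whp every $i$ has at most $m^{1-\zeta}$ atypical indices, and at most $m^{1-\zeta}$ indices have $\|g_i\|^2<1-\eta$.

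Put $q_i=\|g_i\|^2+1\le2$. A typical $j$ in the cluster of $i$ has $\|A_i-A_j\|^2\le q_i+2\eta$. A typical $j$ in another cluster $\cI_t$ has
\[
\|A_i-A_j\|^2\ge(1-\eta)\|A_i-\mu_t\|^2+1-2\eta\ge q_i+M-4\eta=q_i+4\eta .
\]
Choose $r=\zeta L/3$, so that $m^{-\zeta}=e^{-3r}$. Bounding the exceptional weights by $1$, we get
\[
h_i\le2m\,e^{-r(q_i+4\eta)},\qquad\sum_ih_i\le3m^2e^{-r(2+3\eta)} .
\]
Lemma~\ref{lem:quant} gives (b) with $b_i=\frac14\omega m\,e^{-r(q_i+2\eta)}$, and we take $b_*=\frac14\omega m\,e^{-r(2+2\eta)}$. Then (c) and (d) hold with $\theta=0$ and $\gamma=\zeta\eta/4$. Finally $D\le2$, and whp the sample means are within $o(1)$ of the centers, so $\delta\ge\Delta_\alpha/\sqrt n=m^{-o(1)}$. Lemma~\ref{lem:red} applies with $\bar D=2$.\qed

\section{Proof of Theorem~\ref{thm:gauss} and Proposition~\ref{prop:compare}}
The proof has three steps. We collect Gaussian estimates, verify Lemma~\ref{lem:red} above the threshold, and verify Theorem~\ref{thm:obs} below it.

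By scaling we take $\sigma=1$. It suffices to argue along subsequences. For part (i), apply this remark to $\sup_{c,r}\inf_\mu\PP(\text{\eqref{local}--\eqref{range} hold})$; our estimates there are uniform in the centers. So we assume that
\[
a/4\to\theta\in[0,1/2],
\]
and we write $\psi=\psi(4\theta)$. Put
\[
\Lambda=\sqrt{L(n+L)},\qquad y_i=\|g_i\|^2-n,\qquad u_i=g_i/\|g_i\| .
\]
The directions $u_i$ are uniform and independent of the norms. The inequalities $x-\log(1+x)\le x^2/2$ and $\log(1+x+x^2/2)\le x$, for $x\ge0$, give
\begin{equation}\label{xi}
\Lambda\le\max\{2L,2\sqrt{nL}\}\le\xi\le2\sqrt{nL}+2L\le3\Lambda .
\end{equation}
If $\theta=0$, then $n=m^{o(1)}$ and $\Delta_*^2\sim\max\{8L,\xi\}$. If $\theta>0$, then $n\ge m^\theta$, $\Lambda\sim\sqrt{nL}=o(n)$, $\xi\sim2\Lambda$ and $\Delta_*^2\sim(2+\psi)\Lambda$.

\subsection{Technical lemmas}
Let $Z\sim\mathcal N(v,\nu I_n)$ with $\|v\|^2\ge V\ge0$. For all $r>0$,
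\begin{equation}\label{mgf}
\E e^{-r\|Z\|^2}=(1+2r\nu)^{-n/2}e^{-r\|v\|^2/(1+2r\nu)}
\le e^{-r(\nu n+V)+r^2(\nu^2n+2\nu V)} .
\end{equation}
For $\nu=1$, Markov's inequality with the best $r$ gives
\begin{equation}\label{lowtail}
\PP(\|Z\|^2\le n+V-x)\le e^{-x^2/(4(n+2V))}\qquad(x\ge0).
\end{equation}

\begin{lemma}\label{lem:tails}
\begin{enumerate}
\item[(i)] Whp $-(2+o(1))\Lambda\le y_i\le(1+o(1))\xi$ for all $i$.
\item[(ii)] If $n\ge L$ and $\eta\in(0,1)$ is fixed, then $m\,\PP(y_i\ge(1-\eta)\xi)\to\infty$.
\item[(iii)] Let $\theta>0$ and fix $x>0$. For either sign and any unit vector $v$,
\[
\PP(\pm y_i\ge x\Lambda)=m^{-x^2/4+o(1)},\qquad\PP(2n\langle u_i,v\rangle\ge x\Lambda)=m^{-x^2/8+o(1)}.
\]
For unit vectors with $\langle v,v'\rangle=o(1)$, the latter event holds for both $v$ and $v'$ with probability $m^{-x^2/4+o(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $J(x)=\frac12(x-n\log(1+x/n))$ is convex, with $J(0)=0$ and $J(\xi)=L$. Chernoff's bound is $\PP(y_i\ge x)\le e^{-J(x)}$ for $x\ge0$, and $J((1+\eta)\xi)\ge(1+\eta)L$. Together with \eqref{lowtail} this gives (i).

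By Stirling's formula, $y_i$ has density $c_n(1+x/n)^{-1}e^{-J(x)}$ with $c_n\asymp n^{-1/2}$. Integrate it over the interval of length $\sqrt n=o(\xi)$ that starts at $(1-\eta)\xi$. There $J\le(1-\eta/2)L$, which gives (ii). If $\theta>0$, then $J(\pm x\Lambda+O(\sqrt n))\sim x^2L/4$. The same upper and lower bounds then give the first claim of (iii).

Finally, $|y_i|\le n^{3/4}$ outside an event of probability at most $2e^{-\sqrt n/C}$, which is smaller than every power of $m$. Outside that event, the condition on $u_i$ reads $\langle g_i,v\rangle\ge(x/2+o(1))\sqrt L$. The remaining claims are the tail estimates for one standard normal variable, and for two with correlation $o(1)$.
\end{proof}

\begin{lemma}\label{lem:means}
Put $\bar D=4\sqrt{\log(mn)}$. Whp $D\le\bar D$ and $\max_s\|\bar A^{(s)}-\mu_s\|_\infty\le C\bar D/\sqrt m$. If $\Delta^2\ge\xi$, then whp $\delta\ge\bar Dm^{-\theta-o(1)}$.
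\end{lemma}
\begin{proof}
The first two claims are union bounds. The vector $Y=\bar A^{(s)}-\bar A^{(t)}$ has law $\mathcal N(\mu_s-\mu_t,\nu I_n)$ with $\nu\asymp1/m$.

Let $n\le m^2$. Some coordinate $Y_q$ has mean of absolute value $z\ge\Delta/\sqrt n\ge n^{-1/4}$. Its density on $[-z/2,z/2]$ is at most $C/z$, whatever $\nu$ is. So whp $|Y_q|\ge z/L\ge m^{-\theta-o(1)}$, while $\bar D=m^{o(1)}$.

Let $n>m^2$, so that $a=2$. The coordinates independently satisfy $|Y_q|\ge\sqrt{\nu\log n}$ with probability at least $n^{-2/3}$. So whp $\|Y\|_\infty\ge\bar D/(C\sqrt m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}(i)}
We take $r=\beta L/\Lambda$, with a constant $\beta>0$ to be chosen. Thus $e^{r\Lambda}=m^\beta$ and $e^{r^2(n+L)}=m^{\beta^2}$. Put
\[
\Delta_0^2=(1+\eps)\Delta_*^2,\quad M=\Delta_0^2-2\Delta_0\sqrt{2L},\quad
Q=\frac{3n+8\Lambda+2M}{n+L},\quad Q'=\frac{4(n+\Delta_0^2)}{n+L}.
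\]
Since $\Delta_0^2\ge8(1+\eps)L$, we have $M\ge(1-(1+\eps)^{-1/2})\Delta_0^2\ge\eps\Lambda/4$. Both $Q$ and $Q'$ are at most an absolute constant $C_0$. If $\theta>0$, then $M\sim\Delta_0^2$, $Q\to3$ and $Q'\to4$.

\begin{lemma}[weights between clusters]\label{lem:cross}
If $\Delta\ge\Delta_0$, then whp, for all $i$,
\[
h_i\le e^{-r(2n+y_i+M)}\,m^{\max\{1+\beta^2Q,\ 3\beta\sqrt Q\}+o(1)},\qquad
\sum_jh_j\le e^{-r(2n+\Delta_0^2)}\,m^{2+\beta^2Q'+o(1)}.
\]
\end{lemma}
\begin{proof}
The second bound follows from \eqref{mgf} with $\nu=2$ and $V=\Delta_0^2$, and Markov's inequality.

Whp every $g_i$ has $y_i\le4\Lambda$, and has projections of length at most $\sqrt{2L}$ on the directions of all $\mu_s-\mu_t$. Fix $i$ and condition on such a value of $g_i$ alone. For $i\notin\cI_t$ we have $\|A_i-\mu_t\|^2\ge V:=n+y_i+M$, and $n+2V\le Q(n+L)$. The terms $w_{ij}$ of $h_i$ are now independent. By \eqref{mgf}, each has mean at most $e^{-r(n+V)}m^{\beta^2Q}$. By \eqref{lowtail} with $x=3\sqrt Q\Lambda$, each exceeds $B=e^{-r(n+V)}m^{3\beta\sqrt Q}$ with probability at most $m^{-9/4}$. Apply \eqref{chernoff} to the variables $\min\{w_{ij},B\}$ and take a union bound over $i$.
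\end{proof}

For $\theta>0$, Lemma~\ref{lem:quant} is too weak. A cluster is then held together mainly by rare points of small norm and rare pairs of small angle. The next lemma accounts for them.

\begin{lemma}[weights within a cluster]\label{lem:expand}
Let $\theta>0$. Fix $\eta>0$ and $\tau\in(0,1/\sqrt3)$ with $\tau\le\beta$, and put $F(\tau)=1-3\tau^2+6\beta\tau$. Whp condition (b) of Lemma~\ref{lem:red} holds with
\[
b_i=m^{F(\tau)-\eta}\,e^{-r(2n+\max\{y_i,\,-2\tau\Lambda\})}.
\]
\end{lemma}
\begin{proof}
All indices in this proof belong to one fixed cluster.

\emph{Step 1: a graph of heavy edges.} By Lemma~\ref{lem:tails}(iii), whp $m^{1-\tau^2+o(1)}$ indices have $y_j\le-2\tau\Lambda$. Using the norms only, choose among them disjoint sets $\cH$ and $\cH'$ of equal size $N=m^{1-\tau^2+o(1)}$. Put
\[
z_i=\min\{1,e^{-r(y_i+2\tau\Lambda)}\},
\]
so that $z_i=1$ on $\cH\cup\cH'$. With $r'=\tau L/\Lambda\le r$ we have $z_i\le e^{-r'(y_i+2\tau\Lambda)}$, and \eqref{mgf} gives $\E z_i\le m^{-\tau^2}$. Hence whp $\sum_iz_i\le Nm^{o(1)}$. We condition on norms that have these properties and satisfy Lemma~\ref{lem:tails}(i).

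Define
\[
\cG_i=\{j\in\cH\setminus\{i\}:\ 2n\langle u_i,u_j\rangle\ge4\tau\Lambda\}.
\]
Each $j\in\cH\setminus\{i\}$ lies in $\cG_i$ with probability $p=m^{-2\tau^2+o(1)}$. The number $G=Np=m^{1-3\tau^2+o(1)}$ grows polynomially. The events $j\in\cG_i$ are independent over $j$ given $u_i$, and independent over $i$ given $u_j$. By the binomial Chernoff bounds and \eqref{chernoff}, whp
\begin{equation}\label{degrees}
G/2\le|\cG_i|\le2G\ \text{ for all }i,\qquad\sum_{i:\,j\in\cG_i}z_i\le Gm^{o(1)}\ \text{ for all }j\in\cH .
\end{equation}
We use the identity
\begin{equation}\label{cosine}
\|g_i-g_j\|^2=2n+y_i+y_j-2\|g_i\|\|g_j\|\langle u_i,u_j\rangle ,
\end{equation}
in which $\|g_i\|\|g_j\|\sim n$ uniformly. For $j\in\cG_i$ the right side is at most $2n+y_i-(6\tau-o(1))\Lambda$. Therefore
\begin{equation}\label{heavy}
w_{ij}\ge Wz_i\ \text{ for }j\in\cG_i,\qquad\text{where } W=e^{-2rn}m^{8\beta\tau-o(1)}.
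\end{equation}

\emph{Step 2: expansion.} We claim that whp every $\cU\subset\cH$ with $|\cU|\le N/2$ satisfies
\begin{equation}\label{expansion}
\sum_{i\in\cH'}\min\{|\cG_i\cap\cU|,\ |\cG_i\setminus\cU|\}\ge G|\cU|\,m^{-o(1)} .
\end{equation}
Condition on $(u_j)_{j\in\cH}$. The sets $\cG_i$, $i\in\cH'$, are then i.i.d. Whp the conditioned directions have two properties. First, their pairwise inner products are at most $3\Lambda/n=o(1)$ in absolute value, by Lemma~\ref{lem:tails}(iii). Second, the conditional probability of $|\cG_i|>2G$ is at most $e^{-G/6}$. This follows from Markov's inequality, since its mean is at most $e^{-G/3}$.

Let $Y_i\in\R^{\cH\times\cH}$ be the Laplacian of the complete graph on $\cG_i$ if $|\cG_i|\le2G$, and $0$ otherwise. Then $0\preceq Y_i\preceq2G\,I$. By Lemma~\ref{lem:tails}(iii), $\E Y_i$ is the Laplacian of a complete graph on $\cH$ whose edge weights are all at least $m^{-4\tau^2-o(1)}-e^{-G/6}=p^2m^{-o(1)}$. So, on the orthogonal complement of the constant vectors, the least eigenvalue $S$ of $\sum_{i\in\cH'}\E Y_i$ is at least $G^2m^{-o(1)}$.

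The matrix Chernoff bound \cite[Theorem 1.1]{Tr} states that a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $R$, whose mean has least eigenvalue $S$, has least eigenvalue at most $S/2$ with probability at most $Ne^{-S/(8R)}$. With $R=2G$ this probability tends to $0$. Testing $\sum_iY_i$ on the centered indicator of $\cU$, whose squared norm is at least $|\cU|/2$, gives
\[
\sum_{i\in\cH':\,|\cG_i|\le2G}|\cG_i\cap\cU|\,|\cG_i\setminus\cU|\ge S|\cU|/4 .
\]
Dividing by $2G$ proves \eqref{expansion}.

\emph{Step 3: an arbitrary split.} Name the two parts so that $\cU=\cT\cap\cH$ has at most $N/2$ elements. Whichever part contains $i\in\cH'$, one of the sets $\cG_i\cap\cU$ and $\cG_i\setminus\cU$ lies in the other part. So \eqref{heavy} and \eqref{expansion} give $G|\cU|\le m^{o(1)}w(\cT,\cT')/W$. By \eqref{degrees} and \eqref{heavy},
\begin{align*}
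\frac G2\,z(\cT)&\le\sum_{i\in\cT}z_i|\cG_i\setminus\cU|+\sum_{i\in\cT}z_i|\cG_i\cap\cU|\\
&\le\frac{w(\cT,\cT')}W+G|\cU|m^{o(1)}\le m^{o(1)}\frac{w(\cT,\cT')}W .
\end{align*}
Since $GWz_i=m^{\eta+o(1)}b_i$, we conclude that $w(\cT,\cT')\ge b(\cT)$.
\end{proof}

We now verify Lemma~\ref{lem:red}. Condition (a) holds for every $\gamma>0$ by Lemma~\ref{lem:means}.

\medskip\noindent\emph{Case $\theta=0$.}
Condition on $g_i$, with $y_i\le4\Lambda$. For $j\ne i$ in the same cluster, the variables $\|g_i-g_j\|^2$ are independent, with mean $2n+y_i$ and variance $2n+4\|g_i\|^2=O(\Lambda^2/L)$. By the inequalities of Chebyshev and Hoeffding and a union bound over $i$, whp Lemma~\ref{lem:quant} applies with $q_i=2n+y_i+\eps\Lambda/8$. By Lemma~\ref{lem:tails}(i) we may take $b_*=m^{1-\eps\beta/4}e^{-r(2n+\xi)}$. Since $M\ge\eps\Lambda/4$ and $\Delta_0^2-\xi\ge\eps\Lambda$, Lemma~\ref{lem:cross} gives
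\[
\frac{h_i}{b_i}\le m^{-\eps\beta/8+\max\{C_0\beta^2,\ 3\beta\sqrt{C_0}-1\}+o(1)},\qquad
\frac{\sum_ih_i}{mb_*}\le m^{-3\eps\beta/4+C_0\beta^2+o(1)} .
\]
For a small enough constant $\beta$, conditions (c) and (d) hold with $\gamma=\eps\beta/16$.

\medskip\noindent\emph{Case $\theta>0$.}
Choose $\beta=\sqrt\theta$ if $\theta\le1/3$, and $\beta=\frac12\sqrt{1+\theta}$ otherwise. Let $\tau_0=\min\{\beta,1/\sqrt3\}$. In the first case $\psi=2\beta$ and $F(\tau_0)=1+3\beta^2$. In the second, $\beta>1/\sqrt3$, $\psi=8\beta-2\sqrt3$ and $F(\tau_0)=2\sqrt3\beta$. In both cases
\begin{equation}\label{ident}
F(\tau_0)+\beta\psi=1+4\beta^2+\theta,\qquad
F(\tau_0)+\beta\psi+2\beta\tau_0\ge1+7\beta^2\ge\max\{1+3\beta^2,\ 3\sqrt3\beta\}.
\end{equation}
Take $b_i$ from Lemma~\ref{lem:expand}. By Lemma~\ref{lem:tails}(i),
\[
b_i\ge b_*:=m^{F(\tau)-2\beta-2\eta}e^{-2rn},\qquad
b_i\ge m^{F(\tau)-2\beta(1-\tau)-2\eta}e^{-r(2n+y_i)} .
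\]
Put $\kappa=(1+\eps)(2+\psi)$. Lemma~\ref{lem:cross} gives
\begin{align*}
\log_m(h_i/b_i)&\le\max\{1+3\beta^2,3\sqrt3\beta\}-F(\tau)-2\beta\tau-\beta(\kappa-2)+2\eta+o(1),\\
\log_m\Big(\sum_ih_i\big/(mb_*)\Big)&\le1+4\beta^2-F(\tau)-\beta(\kappa-2)+2\eta+o(1).
\end{align*}
At $\tau=\tau_0$ and $\eta=0$, by \eqref{ident}, the right sides are at most $-2\eps\beta+o(1)$ and $-\theta-2\eps\beta+o(1)$. Taking $\tau<\tau_0$ close to $\tau_0$ and $\eta$ small gives (c) and (d) with $\gamma=\eps\beta$.

In both cases $r$, $\bar D$ and $b_*$ are nonrandom and do not involve the centers, so the same holds for $c$.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}(ii)}
Number the clusters so that $\|\mu_0-\mu_1\|=\Delta$. Along a subsequence with $\Delta_*^2=8L$, we have $\int\min(f_0,f_1)=2\PP(\mathcal N(0,1)\ge\Delta/2)\ge m^{-1+\eps-o(1)}$, and Lemma~\ref{lem:bayes} applies.

So assume that $\Delta_*^2>8L$. Then $n\ge8L$ for large $m$, because $n<8L$ gives $\xi\le7.7L$ and $\psi(a)=o(1)$. Consequently $\xi\le n$ and $\Delta^2=O(\sqrt{nL})$. By Lemma~\ref{lem:means} and the assumption on the centers, whp $\Theta\le C(L/n)^{1/4}+C\bar D/\sqrt m$. Hence
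\begin{equation}\label{Theta}
\Theta=O(1)\ \text{ if }\theta=0,\qquad\Theta\le m^{-\theta+o(1)}\sqrt{\log n}\ \text{ if }\theta>0 .
\end{equation}

For fixed $\eta\in(0,1)$, call $i\in\cI_0$ \emph{$\eta$-outlying} if
\[
\|g_i\|_\infty\ge\sqrt{\log n}\qquad\text{and}\qquad\|A_i-\mu_t\|^2\ge n+(1-\eta)\xi\ \text{ for all }t .
\]
This property depends on $g_i$ alone.

\begin{lemma}\label{lem:select}
Let $n\ge8L$, and let $\cE_i$ be events with $\PP(\cE_i\mid g_i)\to1$, uniformly over $i$ and over $\eta$-outlying values of $g_i$. Then whp $\cE_i$ holds for some $\eta$-outlying $i$.
\end{lemma}
\begin{proof}
Let $v_t$ be a unit vector parallel to $\mu_0-\mu_t$, chosen arbitrarily if this difference vanishes. For a given $i$, whp $\|u_i\|_\infty\ge\sqrt{\log n/n}$ and $\langle u_i,v_t\rangle^2\le\sqrt L/n$ for all $t$. Since $\|A_i-\mu_t\|^2\ge\|g_i\|^2(1-\langle u_i,v_t\rangle^2)$, such a direction together with $y_i\ge(1-\eta/2)\xi$ makes $i$ outlying. By Lemma~\ref{lem:tails}(ii), the probability $p$ of being outlying satisfies $m_0p\to\infty$. So whp there are at least $m_0p/2$ outlying indices. The expected number of outlying $i$ for which $\cE_i$ fails is $o(m_0p)$, and Markov's inequality finishes the proof.
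\end{proof}

By Lemma~\ref{lem:means}, whp every outlying $i$ has $\|A_i-\bar A^{(0)}\|_\infty\ge\frac12\sqrt{\log n}\to\infty$. In view of \eqref{Theta} and Theorem~\ref{thm:obs}, it suffices to find whp an outlying $i$ with
\begin{equation}\label{goal}
mN_i(\rho)\le KN_{01}(\rho)\quad\text{for all }\rho,
\end{equation}
where $K=O(1)$ if $\theta=0$, and $K=m^{\theta-\gamma}$ for a constant $\gamma\in(0,\theta)$ if $\theta>0$.

\medskip\noindent\emph{Case $\theta=0$.}
Here $\Delta^2\le(1-\eps/2)\xi$. Put
\[
R_0^2=n+(1-\eps/4)\xi,\qquad R_1^2=n+(1-\eps/8)\xi,\qquad N=m_{\min}-1 .
\]
Consider the $\nu$-th smallest distance from a fixed point of norm $R$ to $N$ independent standard Gaussian vectors, and let $S_\nu(R)$ be its mean. The function $S_\nu$ is non-decreasing, because noncentral chi-square laws increase stochastically with the noncentrality. The order statistic is a $1$-Lipschitz function of the $Nn$ Gaussian coordinates. Such a function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$ \cite[Theorem 5.6]{BLM}. Hence, for any one fixed point, whp
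\begin{equation}\label{order}
\text{the $\nu$-th smallest distance is within $L^{1/4}$ of $S_\nu(R)$ for all powers of two $\nu\le N$.}
\end{equation}

Fix a unit vector $v$. Whp each of the $N$ vectors $g$ has $\|g\|\le2\sqrt n$ and $2\langle g,v\rangle\le2\sqrt{2L}\le\sqrt n\le R_0$. Then
\[
\|R_1v-g\|^2-\|R_0v-g\|^2=(R_1-R_0)(R_1+R_0-2\langle g,v\rangle)\ge\tfrac12(R_1^2-R_0^2)=\eps\xi/16 .
\]
All these distances are $O(\sqrt n)$ and $\xi\ge2\sqrt{nL}$. So moving from $R_0v$ to $R_1v$ increases each of them by at least $\eps\sqrt L/C$. Using \eqref{order} at both points, we obtain
\begin{equation}\label{gap}
S_\nu(R_1)-L^{1/4}\ge S_\nu(R_0)+L^{1/4}\qquad\text{for all powers of two }\nu\le N .
\end{equation}

A \emph{block} is a set of $N$ indices from one cluster. For each $i$, fix a cover of the other indices by at most $B=O(1)$ blocks that avoid $i$. By \eqref{order} and Lemma~\ref{lem:select}, whp there is an $(\eps/8)$-outlying $i$ whose $\nu$-th smallest distance to each of its blocks is at least $S_\nu(R_1)-L^{1/4}$, for all powers of two $\nu\le N$.

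For $j\in\cI_1$, the variable $\|A_j-\mu_0\|^2$ has mean $n+\Delta^2$ and variance $O(n)=o(\xi^2)$, so it is at most $R_0^2$ whp. Fix a block in $\cI_0$. By \eqref{order} and Markov's inequality, whp at least half of the $j\in\cI_1$ have $\nu$-th smallest distance to this block at most $S_\nu(R_0)+L^{1/4}$, for all powers of two $\nu\le N$.

Now let $N_i(\rho)>0$. There is a power of two $\nu\ge N_i(\rho)/(2B)$ such that some block has at least $\nu$ points within distance $\rho$ of $A_i$. By \eqref{gap}, $\rho\ge S_\nu(R_0)+L^{1/4}$. Hence $N_{01}(\rho)\ge m_1\nu/2$, and \eqref{goal} holds with $K=4B/\omega$.

\medskip\noindent\emph{Case $\theta>0$.} We first count pairs at unusual distances.

\begin{lemma}\label{lem:pairs}
Let $\theta>0$, fix $x\in(0,4\sqrt2)$, and let $\cU,\cV$ be disjoint nonrandom index sets of size at least $m/C$. For either sign, whp at least $m^{2-x^2/16-o(1)}$ pairs in $\cU\times\cV$ satisfy $\pm(\|g_i-g_j\|^2-2n)\ge(x-o(1))\Lambda$.
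\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tails}(iii), whp each set contains $m^{1-x^2/64+o(1)}$ indices with $\pm y_i\ge x\Lambda/4$. Condition on the norms. A pair of such indices has $\mp2n\langle u_i,u_j\rangle\ge x\Lambda/2$ with probability $m^{-x^2/32+o(1)}$. By rotation invariance these events are pairwise independent. Their expected number is $m^{2-x^2/16+o(1)}\to\infty$. Apply Chebyshev's inequality and \eqref{cosine}.
\end{proof}

If $\Delta^2=O(\Lambda)$, then whp $|\langle\mu_0-\mu_1,g_j\rangle|\le\Delta\sqrt{2L}=o(\Lambda)$ for all $j$. Hence, uniformly over $\cI_0\times\cI_1$,
\begin{equation}\label{shift}
\|A_j-A_{j'}\|^2=\|g_j-g_{j'}\|^2+\Delta^2+o(\Lambda).
\end{equation}

Fix a small $\eta>0$ and define $\rho(v)^2=2n+(2-\eta-v)\Lambda$. Let $v^*$ be the least multiple of $\eta$ that exceeds $2\sqrt3$. An $(\eta/3)$-outlying $i$ has $\|A_i-\mu_t\|^2\ge n+(2-\eta)\Lambda$ for all $t$. For such $i$, \eqref{lowtail} gives $\E[N_i(\rho(v))\mid g_i]\le m^{1-v^2/12+o(1)}$ for each fixed $v\ge0$. By Markov's inequality and Lemma~\ref{lem:select}, whp some outlying $i$ satisfies
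\begin{equation}\label{sparse}
N_i(\rho(v^*))=0,\qquad N_i(\rho(v))\le m^{1-v^2/12+\eta}\quad(v=0,\eta,\dots,v^*-\eta).
\end{equation}

Choose a constant $\kappa\in(2,2+\psi)$ with $\Delta^2\le\kappa\Lambda$, and take $\eta$ so small that $\psi'=\kappa-2+3\eta<\psi$. For the finitely many $v$ in \eqref{sparse}, we have $0<v+\psi'<2\sqrt3+\psi\le2\sqrt6<4\sqrt2$. Lemma~\ref{lem:pairs} with $x=v+\psi'$ and \eqref{shift} give whp
\[
N_{01}(\rho(v+\eta))\ge m^{2-(v+\psi')^2/16-\eta}.
\]
If $N_i(\rho)>0$, then one of these $v$ satisfies $\rho>\rho(v+\eta)$ and $N_i(\rho)\le m^{1-v^2/12+\eta}$. (For $\rho>\rho(0)$ take $v=0$.) Therefore
\[
\log_m\frac{mN_i(\rho)}{N_{01}(\rho)}\le\max_{0\le v\le2\sqrt3}\Big\{\frac{(v+\psi)^2}{16}-\frac{v^2}{12}\Big\}-\frac{\psi^2-\psi'^2}{16}+2\eta .
\]
The function in braces is concave, with its maximum at $v=\min\{3\psi,2\sqrt3\}$. The maximum is $\psi^2/4=\theta$ if $\theta\le1/3$, and $(2\sqrt3+\psi)^2/16-1=\theta$ otherwise. As $\eta\to0$, the difference $\psi^2-\psi'^2$ stays bounded away from $0$. So for small $\eta$ the right side is a constant below $\theta$, which proves \eqref{goal}.\qed

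\subsection{Proof of Proposition~\ref{prop:compare}}
Here $\theta>0$. Apply Lemma~\ref{lem:pairs} to two halves of $\cI_0$, and to the pair $\cI_0,\cI_1$. With \eqref{shift}, whp
\[
\dia(\cI_0)^2\ge2n+(4\sqrt2-o(1))\Lambda,\qquad d^2\le2n+(\kappa-4\sqrt2+o(1))\Lambda .
\]
This proves (a). The derivation of \eqref{sparse} used no bound on $\Delta$. It gives a point far from all others, so $l^2\ge2n+(2-2\sqrt3-o(1))\Lambda$ whp. This proves (c). Part (d) follows from Theorem~\ref{thm:gauss}(i).

For (b), let $i,j$ attain the diameter of $\cI_0$. Then $\|A_i-A_j\|_\infty\ge\|A_i-A_j\|/\sqrt n\ge1$, so \eqref{sty2} forces $\lambda mw_{ij}\ge1$. By the inequalities of Chebyshev and Markov, whp half of the pairs in $\cI_0\times\cI_1$ have squared distance at most $2n+(\kappa+o(1))\Lambda$, which is less than $\dia(\cI_0)^2$. Thus $w(\cI_0,\cI_1)\ge m_0m_1w_{ij}/2$ for every $r$. The left side of \eqref{sty1}, for $s=0$ and $t=1$, is then at least $\omega/2$. Its right side is at most $\Theta$, which tends to $0$ by Lemma~\ref{lem:means}.\qed

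\end{document}
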